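\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zint}{\mathbb{Z}}

\begin{document}
\title{Exact Minimum-Power Stimuli for Ensembles of Spiking Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the minimum-power spiking problem for any finite number of uncoupled, nonidentical neurons that share one stimulus of unrestricted amplitude. The models are theta neurons, SNIPER neurons with gains inversely proportional to their frequencies, and sinusoidal neurons with a common gain. Starting from a common spike, the neurons must fire together at a given time after any feasible numbers of spikes or, more generally, reach phases that are at least one cycle apart from each other and from the start. We prove that the maximum principle has exactly one solution and that it is the global minimizer. We give its feedback law and its power in explicit parametric form. For the theta and SNIPER models the injected charge may also be prescribed. The same feedback laws minimize the mean power at any prescribed positive, strictly increasing firing rates. The solution persists under amplitude bounds above an explicit threshold. An example with an active bound shows that uniqueness, and the clipping rule that solves the single-neuron problem, can both fail.
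\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
A stimulating electrode rarely acts on one cell. Its current reaches many neurons with different natural firing rates, and an implanted device has little power to spend. Phase models reduce each neuron to one angle \cite{Brown}, and they allow one to ask exactly how much power a given firing pattern requires.

For one neuron the question is well understood. Moehlis, Shea-Brown, and Rabitz \cite{Moehlis} studied inputs of least power that produce a spike at a given time. Dasanayake and Li \cite{DL} obtained the feedback law for the sinusoidal, SNIPER, and theta models, and accommodated an amplitude bound by clipping that law. Charge balance was added in \cite{Danzl,DLcb}. Reference \cite{DL} leaves open the optimal control of several neurons with different frequencies. Li, Dasanayake, and Ruths \cite{LDR} proved that such ensembles are controllable and analyzed time-optimal controls for two neurons, but they computed minimum-power controls for ensembles numerically. Entrainment of ensembles has been optimized for weak forcing \cite{Zlotnik}. We know of no exact solution of the minimum-power spiking problem for two or more neurons.

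For theta neurons, simultaneous spiking is also a spectral problem: one seeks the smallest potential in $L^2$ with $N$ prescribed Dirichlet eigenvalues. Ilyasov and Valeev \cite{IV} proved that the potential nearest to a given reference exists, derived its critical equations, and conjectured uniqueness. The case of one eigenvalue is treated in the work cited there and in \cite{He}. Valeev \cite{Valeev} proved generic uniqueness in the sense of Baire category, and gave counterexamples in which the reference potential has a high barrier. These results do not decide the case of the zero reference potential with $N\ge2$, which is the one needed here.

In this paper, we extend the unbounded-control solution of \cite{DL} from one neuron to $N$ uncoupled neurons, for all three models, with the gains specified in Section \ref{sec:model}. The neurons start from a common spike. The admitted targets include every feasible simultaneous spike, with no assumption of weak forcing. We prove global optimality and uniqueness, among all extremals as well as among minimizers. This also proves the conjecture of \cite{IV} for constant reference potentials.

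Several of our tools are classical. The critical equations form a Garnier system \cite{Garnier}, whose integrability was used for eigenvalue optimization in \cite{Tian}. Our auxiliary angles, their equations of motion, and the trace formula for the stimulus come from finite-gap theory \cite{DMN}, and the functions $A,B,C$ below are a form of the Jacobi--Mumford polynomials \cite{Mumford}. The sinusoidal model is related to the theta model by Miura's transformation \cite{Miura}. Finite-gap potentials are known to arise in other variational problems \cite{Lax,Paul}. Two steps carry the present result. First, each invariant torus is a graph over the neuron phases, and so defines a global feedback law with an exact optimality certificate. Second, every extremal that reaches an admitted target lies on such a torus.

Section \ref{sec:model} describes the models and the control problem. Section \ref{sec:main} gives the optimal stimuli for unbounded controls and then examines amplitude bounds. Section \ref{sec:conclusion} lists what remains open.

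\section{Optimal Control of Spiking Neuron Ensembles}
\label{sec:model}
Consider $N$ neurons with baseline currents $b_1<\dots<b_N$ and a common stimulus $I$,
\begin{equation}
\label{eq:model}
\dot\theta_j=1+\cos\theta_j+b_j(1-\cos\theta_j)+Z(\theta_j)I(t).
\end{equation}
The phases are real numbers, and a spike occurs at each multiple of $2\pi$. We treat two phase response curves (PRCs):
\[
\text{type I: } Z(\theta)=1-\cos\theta,\qquad
\text{type II: } Z(\theta)=2\sin\theta,\quad b_1>0 .
\]
Type I is the theta neuron, and its baselines may have either sign. When $b_j>0$, put $\omega_j=2\sqrt{b_j}$ and $\cot(\theta_j/2)=(\omega_j/2)\cot(\vartheta_j/2)$. This change of phase preserves spikes and turns the two types into
\[
\dot\vartheta_j=\omega_j+\frac{2}{\omega_j}(1-\cos\vartheta_j)I,
\qquad
\dot\vartheta_j=\omega_j+2\sin\vartheta_j\,I .
\]
After rescaling $I$, we therefore cover SNIPER neurons with gains $z/\omega_j$ and sinusoidal neurons with a common gain $z$.

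With $\Theta=(\theta_1,\dots,\theta_N)$, the problem is
\begin{equation}
\label{eq:problem}
\min_{I\in L^2(0,T)}\int_0^T I^2\,dt
\quad\text{s.t.}\quad \eqref{eq:model},\quad \Theta(0)=0,\quad \Theta(T)=\Theta_T,\quad |I|\le M .
\end{equation}
In type I we may also prescribe the charge $\int_0^TI\,dt=q$, with $q=0$ for charge balance. Otherwise the charge is called \emph{free}. An \emph{extremal} is a stimulus that meets the constraints and satisfies the maximum principle. We call $\Theta_T=(\theta_1^T,\dots,\theta_N^T)$ \emph{separated} if
\begin{equation}
\label{eq:sep}
\theta_1^T\ge2\pi,\qquad \theta_{j+1}^T-\theta_j^T\ge2\pi\quad(1\le j<N).
\end{equation}

Let $\theta^\lambda(t)$ be the phase of a neuron with baseline $\lambda$ that starts at $0$. Phases cross multiples of $2\pi$ only upward, and $\theta^\lambda(T)$ is positive, continuous, and strictly increasing in $\lambda$. Thus a simultaneous spike $\Theta_T=2\pi m$, $m\in\Zint^N$, is possible only if $1\le m_1<\dots<m_N$. \emph{Every feasible simultaneous spike is therefore separated.} In type I, Sturm theory also shows that $\theta^\lambda(T)$ ranges over $(0,\infty)$.

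In the variables $v_j=-\cot(\theta_j/2)$, the two types read
\begin{equation}
\label{eq:riccati}
\dot v_j=v_j^2+b_j+I,\qquad \dot v_j=v_j^2+b_j-2Iv_j .
\end{equation}
When $\theta_j(0)=0$, we have $\theta_j=2\arg(\eta_j+i\psi_j)$ and $v_j=-\eta_j/\psi_j$, where $(\psi_j,\eta_j)(0)=(0,1)$ and
\begin{equation}
\label{eq:linear}
\text{I: }\ \dot\psi_j=\eta_j,\ \ \dot\eta_j=-(b_j+I)\psi_j;
\qquad
\text{II: }\ \dot\psi_j=\eta_j+I\psi_j,\ \ \dot\eta_j=-b_j\psi_j-I\eta_j .
\end{equation}
If $I$ is absolutely continuous, then $v_j$ obeys the type II equation exactly when $v_j-I$ obeys the type I equation with stimulus
\begin{equation}
\label{eq:miura}
u=-\dot I-I^2 .
\end{equation}
The functions $\psi_j$ are the same in both descriptions. A common translation of the $v_j$ acts on the phases by an increasing map that fixes $2\pi\Zint$ and commutes with the shift by $2\pi$. It therefore preserves \eqref{eq:sep}.

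\section{Minimum-Power Stimulus for Specified Firing Patterns}
\label{sec:main}

\subsection{Spiking Ensembles with Unbounded Control}
Throughout this subsection $M=\infty$.

\subsubsection{The optimal feedback law}
The law depends on a parameter $a=(a_0,\dots,a_N)\in\R^{N+1}$. For $1\le k\le N$, let $d_k=a_k-b_k$, and let $G_k$ be the closed interval with endpoints $a_k$ and $b_k$, possibly a single point. We call $a$ \emph{ordered} if
\[
a_0<G_1<\dots<G_N,
\]
and if in addition $a_0=0$ in type II. The open intervals between consecutive members of this chain, and the half-line to the right of $G_N$, are the \emph{bands}. Define $Q$, $\kappa$, and $c_k$ by
\begin{equation}
\label{eq:Q}
Q(\lambda)=(\lambda-a_0)\prod_{k=1}^N\frac{\lambda-a_k}{\lambda-b_k}
=\lambda+\kappa+\sum_{k=1}^N\frac{c_k}{\lambda-b_k}.
\end{equation}
Then $\kappa=-a_0-\sum_kd_k$, and $Q>0$ on the bands. We call $a$ \emph{admissible} if it is ordered and if, for type I with free charge, $\kappa=0$.

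For ordered $a$ and auxiliary angles $\phi\in\R^N$, set
\begin{align*}
\mu_k&=b_k+d_k\sin^2\frac{\phi_k}{2}\in G_k,
&g_k(\lambda)&=\Big[(\lambda-a_0)\prod_{l\ne k}\frac{\lambda-a_l}{\lambda-b_l}\Big]^{1/2}\quad(\lambda\in G_k),\\
\Omega_k&=g_k(\mu_k)\prod_{l\ne k}\frac{\mu_k-b_l}{\mu_k-\mu_l},
&\rho_k&=\tfrac12d_k\Omega_k\sin\phi_k .
\end{align*}
Products run over $1\le l\le N$. The ordering makes $g_k$ and $\Omega_k$ positive, and $c_k=-d_kg_k(b_k)^2$. The two types differ through the following table:
\begin{equation}
\label{eq:law}
\begin{array}{c|cccc}
&\chi(\lambda)&\bar\kappa&w&I^*(\phi)\\ \hline
\text{type I}&4&\kappa&0&\kappa+\sum_kd_k(1-\cos\phi_k)\\[2pt]
\text{type II}&1/\lambda&0&\sum_k\rho_k/\mu_k&w
\end{array}
\end{equation}
The angles determine the phases by a map $\Theta=\Phi_a(\phi)$, defined by
\begin{equation}
\label{eq:chart}
v_j=-\Omega_j\cot\frac{\phi_j}{2}+r_j,\qquad
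r_j=w+\sum_{k\ne j}\frac{\rho_k}{b_j-\mu_k}.
\end{equation}
Precisely, $\theta_j/2$ is the continuous argument of $\Omega_j\cos(\phi_j/2)-r_j\sin(\phi_j/2)+i\sin(\phi_j/2)$ for which $\theta_j=\phi_j$ when $\phi_j\in2\pi\Zint$. The map is analytic in $(a,\phi)$ and commutes with translations by $2\pi\Zint^N$. Lemma \ref{lem:chart} shows that it is invertible, so $I^*(\Phi_a^{-1}(\Theta))$ is a feedback law on the whole phase space.

Finally, define
\begin{gather*}
S(\phi)=\sum_k\Big[d_k\int_0^{\phi_k}\chi(\mu_k)g_k(\mu_k)\cos^2\frac{\phi_k}{2}\,d\phi_k-\chi(\mu_k)\rho_k\Big],
\qquad h=\sum_k\chi(b_k)c_k,\\
J_k=d_k\int_0^{2\pi}\chi(\mu_k)g_k(\mu_k)\cos^2\frac{\phi_k}{2}\,d\phi_k,
\qquad
W_{nk}=\int_0^{2\pi}\frac{\mu_k^n\,d\phi_k}{2g_k(\mu_k)\prod_{l\ne k}(\mu_k-b_l)} .
\end{gather*}

\begin{theorem}
\label{thm:main}
Let $N\ge1$, $T>0$, $M=\infty$, and let $\Theta_T$ be separated. Consider problem \eqref{eq:problem} in type I with free or prescribed charge, or in type II with free charge.

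(i) The problem has exactly one extremal, and it is the unique minimizer.

(ii) There is exactly one admissible $a$ for which the solution of
\begin{equation}
\label{eq:flow}
\dot\phi_k=2\Omega_k(\phi),\qquad \phi(0)=0,
\end{equation}
satisfies $\Phi_a(\phi(T))=\Theta_T$ and, if the charge is prescribed, $\int_0^TI^*dt=q$. The minimizer is $I^*(\phi(t))$, and the optimal phases are $\Phi_a(\phi(t))$. Every stimulus $I$ that meets the constraints, with trajectory $\Theta(t)$, satisfies
\begin{equation}
\label{eq:excess}
\int_0^TI^2dt=E+\int_0^T\big[I-I^*(\Phi_a^{-1}(\Theta(t)))\big]^2dt,
\qquad E=S(\phi(T))+hT+\bar\kappa(2q-\bar\kappa T).
\end{equation}
The last term of $E$ is absent when the charge is free.

(iii) If $\Theta_T=2\pi m$ with integers $1\le m_1<\dots<m_N$, then $a$ is the unique admissible solution of
\begin{equation}
\label{eq:periods}
\sum_kW_{nk}m_k=T\delta_{n,N-1},\qquad 0\le n\le N-1,
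\end{equation}
together with $(\kappa-2\sum_kb_k)T+2\sum_kW_{Nk}m_k=q$ if the charge is prescribed. In this case $S(\phi(T))=\sum_km_kJ_k$. For every $\Theta_0$, the same feedback law is the unique minimizer from $\Theta_0$ to $\Theta_0+2\pi m$, with the same power $E$. In type II this stimulus is automatically charge-balanced.
\end{theorem}

For one sinusoidal neuron and one spike, \eqref{eq:periods} becomes
\[
T=\int_0^{2\pi}\frac{d\phi}{\sqrt{\omega^2+4d_1\sin^2(\phi/2)}} .
\]
This is the elliptic-integral relation of \cite{DL}, in whose notation $4d_1=-\omega\lambda_0z_d^2$.

The theorem also solves a synchronization problem. Replacing $\Theta(t)$ by $2\pi m-\Theta(T-t)$ reverses the stimulus in time, and in type II also changes its sign. This yields the unique cheapest stimulus from $\Theta_0$ to the common spike $2\pi m$ whenever $2\pi m-\Theta_0$ is separated.

\subsubsection{The closed-loop system}
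Fix an ordered $a$. Where $\mu_k\ne b_k$ for all $k$, put $V_j=v_j-w$ and
\begin{equation}
\label{eq:AB}
A(\lambda)=\prod_k\frac{\lambda-\mu_k}{\lambda-b_k}=1+\sum_j\frac{x_j}{\lambda-b_j},
\qquad
B(\lambda)=A(\lambda)\sum_k\frac{\rho_k}{\lambda-\mu_k}=\sum_j\frac{x_jV_j}{\lambda-b_j}.
\end{equation}
The first expansion defines $x_j$. The second follows from \eqref{eq:chart}, because $\rho_j/(b_j-\mu_j)=-\Omega_j\cot(\phi_j/2)$. Direct evaluation gives
\[
B(\mu_k)=g_k(\mu_k)\cot\frac{\phi_k}{2},\qquad B(\mu_k)^2=-Q(\mu_k).
\]
In type II we also have $B(0)=-wA(0)$.

Let $p_j=-\chi(b_j)x_j$ and $Y_k=\chi(\mu_k)B(\mu_k)$. In both types, comparison of residues gives
\[
\sum_j\frac{p_jv_j}{\lambda-b_j}=-\chi(\lambda)\big[B(\lambda)+wA(\lambda)\big].
\]
Evaluating at $\lambda=\mu_k$ and expanding at infinity gives the first two identities below. The third follows from the product formula for $A$:
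\begin{equation}
\label{eq:three}
\sum_j\frac{p_jv_j}{\mu_k-b_j}=-Y_k,\qquad
\sum_jp_jv_j=-\sum_k\chi(\mu_k)\rho_k,\qquad
dp_j=p_j\sum_l\frac{d\mu_l}{\mu_l-b_j}.
\end{equation}

\begin{lemma}
\label{lem:chart}
For every ordered $a$, the map $\Phi_a$ is a diffeomorphism of $\R^N$.
\end{lemma}
\begin{proof}
Since $\Phi_a(\phi)-\phi$ is bounded, $\Phi_a$ is proper. A proper local diffeomorphism of $\R^N$ is a diffeomorphism, so it suffices to show that $\delta\Theta=0$ implies $\delta\phi=0$.

If $\phi_j\in2\pi\Zint$, then $\delta\theta_j=\delta\phi_j/\Omega_j$, so $\delta\phi_j=0$. Let $\mathcal K=\{k:\mu_k\ne b_k\}$. Along the line through $\phi$ in the direction $\delta\phi$, every $j\notin\mathcal K$ has $\mu_j\equiv b_j$ and $\rho_j\equiv0$. These indices drop out of \eqref{eq:AB} and \eqref{eq:three}, with the functions $g_k$ left unchanged.

Differentiate the first identity in \eqref{eq:three}, use the third, and expand in partial fractions. The two terms containing $(\mu_k-b_j)^{-2}$ cancel. Since $\delta v_j=0$, we obtain
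\begin{equation}
\label{eq:loewner}
\delta Y_k+\sum_{l\in\mathcal K\setminus\{k\}}\frac{Y_k-Y_l}{\mu_k-\mu_l}\,\delta\mu_l=0,\qquad k\in\mathcal K .
\end{equation}

In the upper half-plane define $R=i\chi\sqrt Q$, with $\sqrt Q\sim\sqrt\lambda$ at infinity. Let $\beta_0,\dots,\beta_N$ be the angles that the disjoint intervals $(-\infty,a_0],G_1,\dots,G_N$ subtend at $\lambda$. Then
\[
\arg R=\frac\pi2+\frac12\sum_{k=0}^N\pm\beta_k ,
\]
where the sign of $\beta_0$ is $+$ in type I and $-$ in type II. Because $\sum_k\beta_k<\pi$, we have $\operatorname{Im}R>0$. The function $R$ is real and analytic across the interior of each $G_k$. Its Herglotz measure $\sigma$ has positive density on the bands. At distinct interior points $\mu_k$, the divided differences are
\[
\frac{R(\mu_k)-R(\mu_l)}{\mu_k-\mu_l}=\int\frac{d\sigma(s)}{(s-\mu_k)(s-\mu_l)},
\]
with $R'(\mu_k)$ on the diagonal. This Loewner matrix is a Gram matrix of independent functions, so it is positive definite.

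Let $\mathcal K'$ consist of the $k\in\mathcal K$ with $\cos(\phi_k/2)\ne0$. For the other $k\in\mathcal K$, $\delta\mu_k=0$. For $k\in\mathcal K'$, we have locally $Y_k=\epsilon_kR(\mu_k)$ with $\epsilon_k=\pm1$. Multiply \eqref{eq:loewner} by $\epsilon_k\delta\mu_k$ and sum over $\mathcal K'$. Pairs with $\epsilon_k\ne\epsilon_l$ cancel, because the coefficient in \eqref{eq:loewner} is symmetric in $k,l$. What remains is the sum of two positive definite Loewner forms, one for each sign. Hence $\delta\mu_k=0$, and so $\delta\phi_k=0$, for $k\in\mathcal K'$.

For $k\in\mathcal K\setminus\mathcal K'$, \eqref{eq:loewner} now gives $0=\delta Y_k=-\frac12\chi(\mu_k)g_k(\mu_k)\delta\phi_k$. The only indices left have $d_j=0$ and $\phi_j\notin2\pi\Zint$. The functions $\Omega_j$ and $r_j$ depend only on angles $\phi_k$ with $d_k\ne0$, whose variations vanish. Thus \eqref{eq:chart} gives $\delta\phi_j=0$.
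\end{proof}

\begin{lemma}
\label{lem:HJ}
Let $a$ be ordered.

(a) The map $\Phi_a$ takes solutions of $\dot\phi=2\Omega$ to solutions of \eqref{eq:model} with $I=I^*(\phi)$.

(b) For any stimulus and any solution $\Theta$ of \eqref{eq:model}, with $\phi=\Phi_a^{-1}(\Theta)$,
\begin{equation}
\label{eq:HJ}
I^2=\big(I-I^*(\phi)\big)^2+\frac{d}{dt}S(\phi)+h+\bar\kappa(2I-\bar\kappa).
\end{equation}

(c) The closed-loop solution starting at $\phi=0$ has $x_j=c_j\psi_j^2$, and its stimulus satisfies
\begin{equation}
\label{eq:extremal}
I=\kappa-2\sum_jc_j\psi_j^2\quad\text{(type I)},\qquad
I=-\sum_j\frac{c_j}{b_j}\psi_j\eta_j\quad\text{(type II)}.
\end{equation}
\end{lemma}
\begin{proof}
Parts (a) and (b) are pointwise identities between continuous functions of $(a,\phi,I)$. It suffices to prove them on the dense set where $d_k\sin\phi_k\ne0$ for all $k$.

Put $X=\sum_jx_j=-\sum_kd_k\sin^2(\phi_k/2)$ and $u=\kappa-2X$. The function $C=(Q+B^2)/A$ has no poles at the $\mu_k$. Its behavior at the $b_j$ and at infinity gives
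\begin{equation}
\label{eq:C}
C(\lambda)=\lambda+\kappa-X+\sum_j\frac{x_jV_j^2}{\lambda-b_j},\qquad AC-B^2=Q .
\end{equation}

(a) Along $\dot\phi=2\Omega$ we have $\dot\mu_k=2\rho_k$, so $\dot A=-2B$. Differentiating $AC-B^2=Q$ gives $A\dot C=2B(C+\dot B)$. Since $B(\mu_k)\ne0$, the function $C+\dot B$ vanishes at every $\mu_k$. Therefore $(C+\dot B)/A$ is a polynomial, and expansion at infinity identifies it as $\lambda+u$. Thus
\begin{equation}
\label{eq:lax}
\dot A=-2B,\qquad \dot B=(\lambda+u)A-C,\qquad \dot C=2(\lambda+u)B .
\end{equation}
Taking residues at $b_j$ gives $\dot x_j=-2x_jV_j$ and $\dot V_j=V_j^2+b_j+u$. In type I, $u=I^*$, and (a) follows. In type II, at $\lambda=0$ we have $B=-wA$ and $C=w^2A$. There \eqref{eq:lax} gives $u=-\dot w-w^2$, and (a) follows from \eqref{eq:miura}.

(b) By \eqref{eq:three},
\[
\sum_jp_j\,dv_j=d\Big(\sum_jp_jv_j\Big)+\sum_kY_k\,d\mu_k=dS .
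\]
In type I, $\sum_jp_j=-4X=2(I^*-\kappa)$. The coefficient of $1/\lambda$ in $AC-B^2=Q$ gives
\[
\sum_jx_j(v_j^2+b_j)+X(\kappa-X)=\sum_jc_j .
\]
Hence $\sum_jp_j(v_j^2+b_j)=\kappa^2-I^{*2}-h$. By \eqref{eq:riccati}, $\dot S=\kappa^2-I^{*2}-h+2I(I^*-\kappa)$, which is \eqref{eq:HJ}.

In type II, $\sum_jp_jv_j=-w$, and $Q(0)=0$ gives $h=\kappa$. The function
\[
C+2wB+w^2A=\lambda+\kappa-X+w^2+\sum_j\frac{x_jv_j^2}{\lambda-b_j}
\]
vanishes at $\lambda=0$. Hence $\sum_jp_j(v_j^2+b_j)=-h-w^2$. It follows that $\dot S=-h-w^2+2Iw$, which is again \eqref{eq:HJ}.

(c) If $d_j=0$, then $x_j=c_j=0$. Otherwise $\dot x_j=-2x_jV_j$ and $V_j=-\dot\psi_j/\psi_j$ show that $x_j/\psi_j^2$ is constant between spikes, hence for all time by analyticity. As $t\to0$, we have $\psi_j\sim t$ and $x_j\sim-d_jg_j(b_j)^2t^2=c_jt^2$. Finally, $I^*=\kappa-2X$ in type I, and $I^*=-\sum_jp_jv_j$ in type II.
\end{proof}

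\subsubsection{Extremals and their spectral parameters}

\begin{lemma}
\label{lem:normal}
Every minimizer is an extremal. Every extremal has the form \eqref{eq:extremal} with uniquely determined real coefficients, where $\kappa=0$ in type I with free charge. These coefficients determine the extremal.
\end{lemma}
\begin{proof}
By \eqref{eq:linear}, the $L^2$ gradient of $\theta_j(T)$ with respect to $I$ is a positive multiple of $\psi_j^2$ in type I and of $\psi_j\eta_j$ in type II. The gradient of the charge is $1$. We show that these gradients are independent, following the argument of \cite{IV,Valeev} for type I. In a linear relation the coefficient of $1$ vanishes, as one sees at $t=0$. For coefficients $\gamma_j$, write
\[
(\mathsf X_n,\mathsf Y_n,\mathsf Z_n)=\sum_j\gamma_jb_j^n\,(\psi_j^2,\psi_j\eta_j,\eta_j^2).
\]

In type I, $\dot{\mathsf X}_n=2\mathsf Y_n$, $\dot{\mathsf Y}_n=\mathsf Z_n-\mathsf X_{n+1}-I\mathsf X_n$, and $\dot{\mathsf Z}_n=-2\mathsf Y_{n+1}-2I\mathsf Y_n$. If $\mathsf X_n\equiv0$, then $\mathsf Z_n=\mathsf X_{n+1}$ and $\dot{\mathsf Z}_n=-\dot{\mathsf X}_{n+1}$. Hence $\mathsf X_{n+1}\equiv\mathsf X_{n+1}(0)=0$.

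In type II, $\dot{\mathsf X}_n=2\mathsf Y_n+2I\mathsf X_n$, $\dot{\mathsf Y}_n=\mathsf Z_n-\mathsf X_{n+1}$, and $\dot{\mathsf Z}_n=-2\mathsf Y_{n+1}-2I\mathsf Z_n$. If $\mathsf Y_n\equiv0$, the same two relations hold. Hence $\mathsf X_{n+1}\equiv0$, and then $\mathsf Y_{n+1}\equiv0$.

In both cases, induction and the Vandermonde determinant give $\gamma_j=0$ for all $j$. There are therefore no abnormal extremals, and the multiplier rule gives \eqref{eq:extremal} with unique coefficients. Substituting \eqref{eq:extremal} into \eqref{eq:linear} yields an autonomous polynomial system with fixed initial data, whose solution is unique.
\end{proof}

The next lemma is where separation of the target controls the extremals.

\begin{lemma}
\label{lem:roots}
Suppose that a stimulus of the form \eqref{eq:extremal} reaches a separated target at time $T$. In type II put $\kappa=\sum_jc_j/b_j$. Then $\lambda+\kappa+\sum_jc_j/(\lambda-b_j)$ has the product form \eqref{eq:Q} with an ordered $a$.
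\end{lemma}
\begin{proof}
\emph{Type I.} Define $A,B,C$ by the partial fractions in \eqref{eq:AB} and \eqref{eq:C}, with $x_j$, $x_jV_j$, $x_jV_j^2$ replaced by $c_j\psi_j^2$, $-c_j\psi_j\dot\psi_j$, $c_j\dot\psi_j^2$. Direct differentiation gives \eqref{eq:lax} with $u=I$. Thus $AC-B^2$ is constant in time and equals its initial value
\[
Q=\lambda+\kappa+\sum_j\frac{c_j}{\lambda-b_j}.
\]
Let $\psi$ solve $\ddot\psi+(\lambda+u)\psi=0$ with $\psi(0)=0$ and $\dot\psi(0)=1$. Equations \eqref{eq:lax} also give the conservation law
\begin{equation}
\label{eq:invariant}
A\dot\psi^2+2B\psi\dot\psi+C\psi^2=1,\qquad\lambda\ne b_1,\dots,b_N .
\end{equation}

From now on evaluate at time $T$. Put $P(\lambda)=\prod_j(\lambda-b_j)$ and $H(\lambda,V)=AV^2-2BV+C$. Let $D_0,\dots,D_N$ be the open intervals into which the $b_j$ divide $\R$. By \eqref{eq:sep}, $\theta^\lambda(T)$ increases by at least $2\pi$ across each $D_i$.

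Take a real $V$ different from all the $v_j(T)$. Each $D_i$ contains a point where $-\dot\psi/\psi=V$, and there $H(\lambda,V)>0$ by \eqref{eq:invariant}. The real monic polynomial $PH(\cdot,V)$, of degree $N+1$, therefore alternates in sign at $N+1$ points. It has $N$ real roots, hence only real roots. By Hurwitz's theorem the same holds for every real $V$, and also for $PA=\lim_{V\to\infty}PH/V^2$.

Consequently, for $\operatorname{Im}\lambda>0$, $H(\lambda,\cdot)$ has degree two and no real root. As $\lambda\to i\infty$, its roots are asymptotic to $\pm\sqrt{-\lambda}$ and lie in opposite half-planes. By connectedness they do so whenever $\operatorname{Im}\lambda>0$. Let $V_-(\lambda)$ be the root in the lower half-plane. It is holomorphic.

We claim that $Q$ is positive somewhere in each $D_i$. Suppose instead that $Q\le0$ on $D_i$. Its zeros there have even order, so $\sqrt{-Q}$ has a real analytic branch on $D_i$. Hence $V_-=(B\pm\sqrt{-Q})/A$ extends meromorphically across $D_i$, with values in $\R\cup\{\infty\}$ on $D_i$. Since it maps the upper half-plane into the lower one, a continuous phase $\theta_-$ with $V_-=-\cot(\theta_-/2)$ is strictly decreasing on $D_i$. Thus $\theta^\lambda(T)-\theta_-(\lambda)$ increases by more than $2\pi$ across $D_i$, and somewhere it is a multiple of $2\pi$. At that point the left side of \eqref{eq:invariant} vanishes, a contradiction.

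Choose $e_i\in D_i$ with $Q(e_i)>0$. The monic polynomial $PQ$ has sign $(-1)^{N-i}$ at $e_i$ and sign $(-1)^{N+1}$ near $-\infty$. Its roots therefore satisfy $a_0<e_0<a_1<\dots<a_N<e_N$. Then $G_k\subset(e_{k-1},e_k)$, so $a$ is ordered.

\emph{Type II.} Equations \eqref{eq:linear} and \eqref{eq:extremal} give
\[
\dot I=-\sum_j\frac{c_j}{b_j}(\eta_j^2-b_j\psi_j^2),\qquad
\sum_j\frac{c_j}{b_j}(\eta_j^2+b_j\psi_j^2)-I^2=\kappa .
\]
For the second identity, the left side has derivative zero and initial value $\kappa$. The stimulus \eqref{eq:miura} is therefore $u=\kappa-2\sum_jc_j\psi_j^2$, and it reaches a separated type I target. The first part gives $a_0<G_1<\dots<G_N$. Since $Q(0)=0$ and $b_1>0$, either $a_0=0$ or $a_1=0$.

By Lemma \ref{lem:HJ}(c) and uniqueness for the polynomial system, $u$ is the type I closed-loop stimulus with parameter $a$. The first neuron completes a cycle, so $\phi_1$ passes through $\pi$. At that time $\mu_1=a_1$ and $A(a_1)=0$. However, $A(0)=1-\sum_jc_j\psi_j^2/b_j$ obeys $\frac{d}{dt}A(0)=2IA(0)$ and is initially $1$, so it never vanishes. Thus $a_1\ne0$ and $a_0=0$.
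\end{proof}

\subsubsection{Feasibility and global optimality}
For a type I stimulus, let $V(\lambda)=-\cot(\theta^\lambda(T)/2)$. Its poles $\lambda_1<\lambda_2<\cdots$ are the Dirichlet eigenvalues of $-d^2/dt^2-I$. They satisfy $\theta^{\lambda_n}(T)=2\pi n$, and the principal parts are $\alpha_n/(\lambda_n-\lambda)$ with $\alpha_n>0$.

We use the following case of the Gel'fand--Levitan theorem \cite{GL,PT}. Start from a constant stimulus and change finitely many pairs $(\lambda_n,\alpha_n)$, keeping the $\lambda_n$ strictly increasing and the $\alpha_n$ positive. The new pairs belong to an $L^2$ stimulus with the same charge. Its function $V$ differs from the original one by the finite sum of the changes in the principal parts.

\begin{lemma}
\label{lem:exist}
Under the hypotheses of Theorem \ref{thm:main}, a minimizer exists.
\end{lemma}
\begin{proof}
Weak convergence of stimuli in $L^2$ implies uniform convergence of the solutions of \eqref{eq:linear}. The constraint set is therefore weakly sequentially closed, and it suffices to show that it is nonempty.

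Let $n_j=\lfloor\theta_j^T/2\pi\rfloor$, so that $1\le n_1<\dots<n_N$. Let $\mathcal J=\{j:\theta_j^T\notin2\pi\Zint\}$, and put $v_j^T=-\cot(\theta_j^T/2)$ for $j\in\mathcal J$. Start from a constant type I stimulus with the required charge, or from zero if the charge is free. Move finitely many poles so that
\[
\lambda_{n_j}=b_j\ \ (j\notin\mathcal J),\qquad
\lambda_{n_j}=b_j-\varepsilon\ \ (j\in\mathcal J),\qquad
\lambda_{n_j+1}>b_j .
\]
The other poles are chosen independently of the small number $\varepsilon>0$. For type II, also arrange $\lambda_1>0$. Give one fixed pole $\lambda_*>b_N$ the weight $\Lambda$. Then
\[
V(\lambda)=V_0(\lambda)+\frac{\Lambda}{\lambda_*-\lambda}+\sum_{k\in\mathcal J}\frac{\alpha_{n_k}}{b_k-\varepsilon-\lambda},
\]
with $V_0$ independent of $\varepsilon$, $\Lambda$, and these weights.

Put $\gamma=0$ for type I and $\gamma=\Lambda/(\lambda_*-b_1/2)$ for type II. The conditions $V(b_j)=v_j^T+\gamma$, $j\in\mathcal J$, read
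\[
\sum_{k\in\mathcal J}\frac{\alpha_{n_k}}{b_j-b_k+\varepsilon}
=V_0(b_j)-v_j^T+\frac{\Lambda}{\lambda_*-b_j}-\gamma .
\]
Fix $\Lambda$ so large that the right sides are positive and, for type II, $V_0(0)+\Lambda/\lambda_*<\gamma$. The matrix is $\varepsilon^{-1}\mathrm{Id}+O(1)$. For small $\varepsilon$, the solution is therefore positive and of size $O(\varepsilon)$. Let $u$ be the resulting stimulus. In type I it reaches $\Theta_T$.

For type II we have $\lambda_1>0$ and $V(0)<\gamma$. Solve $\dot U=U^2+u$ backward from $U(T)=\gamma$. The phase of $U$ stays strictly between $\theta^0(t)$ and $2\pi$, so $U$ is finite on $[0,T]$. Then $I=-U$ satisfies \eqref{eq:miura} and reaches $\Theta_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An extremal exists by Lemmas \ref{lem:normal} and \ref{lem:exist}. Take any extremal. Lemma \ref{lem:roots} assigns it an admissible $a$. By Lemmas \ref{lem:HJ}(c) and \ref{lem:normal}, it is the closed-loop stimulus for that $a$. Integrating \eqref{eq:HJ} along any competitor gives \eqref{eq:excess}, so this extremal is a minimizer. Any other minimizer must obey the same feedback law almost everywhere, and so coincides with it. This proves (i).

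If another admissible parameter meets the conditions in (ii), its stimulus is an extremal by Lemma \ref{lem:HJ}(c). It therefore has the same coefficients, the same $Q$, and the same ordered roots. This proves (ii).

For (iii), introduce the Abel coordinates
\[
\mathcal A_n(\phi)=\sum_k\int_0^{\phi_k}\frac{\mu_k^n\,d\phi_k}{2g_k(\mu_k)\prod_{l\ne k}(\mu_k-b_l)} .
\]
Along $\dot\phi=2\Omega$, Lagrange interpolation gives
\begin{equation}
\label{eq:abel}
\dot{\mathcal A}_n=\sum_k\frac{\mu_k^n}{\prod_{l\ne k}(\mu_k-\mu_l)}
=\begin{cases}\delta_{n,N-1},&0\le n\le N-1,\\ \sum_k\mu_k,&n=N.\end{cases}
\end{equation}
The Jacobian of $\mathcal A=(\mathcal A_0,\dots,\mathcal A_{N-1})$ is a nonzero multiple of a Vandermonde determinant, so it never vanishes. By multilinearity, its integral over $[0,2\pi]^N$ is $\det W$, where $W=(W_{nk})_{0\le n<N,\,1\le k\le N}$. Hence $W$ is invertible. Since $\mathcal A(\phi)-W\phi/2\pi$ is periodic, $\mathcal A$ is proper and is a diffeomorphism.

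Thus, from any initial point, $\phi(T)=\phi(0)+2\pi m$ is equivalent to \eqref{eq:periods}. The charge equation follows from the case $n=N$ of \eqref{eq:abel} and from $I^*=\kappa+2\sum_k(\mu_k-b_k)$. Also $S(\phi+2\pi m)-S(\phi)=\sum_km_kJ_k$, so \eqref{eq:HJ} proves the assertion for arbitrary $\Theta_0$. In type II, $I^*=\frac12\frac{d}{dt}\log\prod_k\mu_k$ has zero integral over a period.
\end{proof}

Taking $I$ to be the reference potential minus the unknown potential, and shifting the baselines by the reference value, gives the spectral form of the result.

\begin{corollary}
Let $1\le m_1<\dots<m_N$ be integers and $b_1<\dots<b_N$ real numbers. Among real potentials in $L^2(0,T)$ whose $m_j$th Dirichlet eigenvalue is $b_j$ for every $j$, exactly one is nearest to any given constant. It is the only critical point of the squared distance on that set.
\end{corollary}

\subsubsection{Prescribed firing rates}
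A neuron has firing rate $\nu_j$ if $\theta_j(t)/(2\pi t)\to\nu_j$ as $t\to\infty$. The rates below need not be commensurate, and competing stimuli need not be periodic.

\begin{theorem}
\label{thm:rates}
Let $0<\nu_1<\dots<\nu_N$, in either type, with free charge and $M=\infty$. There is an admissible $a$ whose feedback law produces these rates from every initial state, with mean power $h+\sum_k\nu_kJ_k$. Every locally square-integrable stimulus that produces these rates, from any initial state, satisfies
\[
\liminf_{t\to\infty}\frac1t\int_0^tI^2\,ds\ \ge\ h+\sum_k\nu_kJ_k .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:abel}, the feedback law has rates $\nu(a)=W^{-1}(0,\dots,0,1)^{\mathsf T}$, which depend continuously on admissible $a$. The function $S(\phi)-\sum_kJ_k\phi_k/2\pi$ is bounded. Hence \eqref{eq:HJ} shows that any stimulus with rates $\nu'$ has lower mean power at least
\[
\ell_a(\nu')=h+\sum_k\nu'_kJ_k ,
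\]
with equality for the feedback law. It remains to solve $\nu(a)=\nu$. Theorem \ref{thm:main}(iii) does this for rational $\nu$. In general, choose rational $\nu^{(n)}\to\nu$, with parameters $a^{(n)}$.

\emph{The parameters are bounded.} Choose finitely many positive, strictly increasing rational vectors whose convex hull contains a ball about $\nu$. Each is attained with finite mean power. The affine functions $\ell_{a^{(n)}}$ are therefore uniformly bounded above on the ball, and they are nonnegative at $\nu^{(n)}$. Their slopes $J_k(a^{(n)})$ are thus bounded.

For large $d_N$ and $\phi_N\in[\pi/2,3\pi/2]$, we have $g_N(\mu_N)\ge\mathrm{const}\cdot\sqrt{d_N}$ and $\chi(\mu_N)\ge\mathrm{const}/d_N$, with positive constants depending only on the baselines. Hence $J_N\ge\mathrm{const}\cdot\sqrt{d_N}$, and $d_N$ is bounded above. The ordering then bounds all coordinates. In type I, the lower bound on $a_1$ comes from $-\sum_kd_k=a_0<a_1$. In particular, the associated type I stimuli $u=\kappa-2X$ are uniformly bounded.

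\emph{No band collapses.} Write $\nu^{(n)}=m/T$, where $T$ can be taken arbitrarily large, and put $m_0=\nu_0^{(n)}=0$. Use the type I phases for $u$, starting from $0$. At time $T$, \eqref{eq:invariant} reads $\dot\psi^2+Q\psi^2=1$. Thus $Q(\lambda)>0$ whenever $\theta^\lambda(T)$ is an odd multiple of $\pi$. For $0\le i<N$, the band inside $D_i$ therefore contains two baselines whose phases at $T$ differ by $2\pi(m_{i+1}-m_i-1)$.

Suppose that the length of this band tends to zero along a subsequence, and fix $L>0$. For large $n$, the flow maps of these two baselines over any time interval of length at most $L$ differ by less than $2\pi$. The maps are increasing and commute with the shift by $2\pi$. The phases at $T$ therefore differ by at most $2\pi\lceil T/L\rceil$. Letting $T\to\infty$ gives $\nu_{i+1}^{(n)}-\nu_i^{(n)}\le1/L$, which is false for large $L$ and $n$.

Any limit point of $a^{(n)}$ is consequently admissible and has rates $\nu$.
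\end{proof}

\subsection{Spiking Ensembles with Bounded Control}
We first give a bound above which the preceding solutions remain valid.

\begin{proposition}
For ordered $a$, the feedback law satisfies $|I^*|\le M_*$, where
\[
M_*=|a_0|+\sum_k|d_k|\quad\text{(type I)},\qquad
M_*=\sum_k\big|\sqrt{a_k}-\sqrt{b_k}\big|\quad\text{(type II)}.
\]
Thus, if $M\ge M_*$ for the parameter of Theorem \ref{thm:main}, the same stimulus is the unique minimizer of the bounded problem.
\end{proposition}
\begin{proof}
In type I, $I^*=-a_0-\sum_kd_k\cos\phi_k$. In type II, by continuity we may assume $d_k\sin\phi_k\ne0$ for all $k$. With $A,B,C$ evaluated at $\lambda=s^2$, put
\[
F(s)=A(s-w)^2-2B(s-w)+C=s^2A-2s(B+wA)+(C+2wB+w^2A).
\]
The last two brackets vanish at $\lambda=0$, and $F=2s^2-2ws+O(1)$ at infinity. Hence $P(s^2)F(s)/(2s^2)$ is a monic polynomial of degree $2N$ whose roots sum to $w$.

On the bands, $A>0$ and $AC-B^2>0$, so $F>0$. The sign of $P$ changes across each $G_k$. The polynomial therefore has one root in each of the $2N$ intervals $\pm\sqrt{G_k}$. Pairing these roots gives $|w|\le M_*$.
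\end{proof}

For one neuron, an active bound is handled in \cite{DL} by clipping the feedback law to $[-M,M]$ and readjusting its parameter. That rule does not extend to all ensembles.

\begin{proposition}
There are $M>0$ and $0<b_1<b_2<\cdots$ with the following property. For all sufficiently large $N$, the type I problem with free charge, $T=1$, bound $M$, and $\Theta_T=2\pi(1,2,\dots,N)$ is feasible and has at least two minimizers. Moreover, for no ordered $a$ does the clipped feedback law reach the target at time $T$.
\end{proposition}
\begin{proof}
Call a stimulus symmetric if $I(1-t)=I(t)$. We use two classical facts \cite{PT}. First, a symmetric $L^2$ potential is determined among symmetric potentials by its Dirichlet spectrum (Borg). Second, let $\psi$ be a Dirichlet eigenfunction, and let $\Psi$ be a positive function on $[0,1]$ of the form $1+\tau\int_{1/2}^t\psi^2$. Then replacing $I$ by $I+2\frac{d^2}{dt^2}\log\Psi$ preserves the Dirichlet spectrum of $-d^2/dt^2-I$.

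Take $I_0(t)=\frac12-|t-\frac12|$. Let $b_n$ be its Dirichlet eigenvalues, so that $b_1\ge\pi^2-\frac12>0$. Let $\psi$ be the first eigenfunction. It is symmetric, and $|\dot\psi(t)|\le\mathrm{const}\cdot|t-\frac12|$. For small $\tau>0$, the isospectral stimulus satisfies
\[
I_\tau=I_0+\frac{4\tau\psi\dot\psi}{\Psi}-\frac{2\tau^2\psi^4}{\Psi^2}
\le\frac12-\frac12\Big|t-\frac12\Big|-\frac{2\tau^2\psi^4}{\Psi^2}<\frac12 ,
\]
and also $I_\tau>-\frac12$. Put $M=\max|I_\tau|<\frac12$. Then $I_\tau$ is feasible for every $N$.

Suppose that symmetric feasible stimuli existed for infinitely many $N$. A weak limit of them would be symmetric, bounded by $M$, and have all the eigenvalues $b_n$. By Borg's theorem it would equal $I_0$, which is impossible because $\max I_0>M$. For large $N$, therefore, no feasible stimulus is symmetric. A minimizer exists by weak compactness, and its time reversal is a different minimizer.

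Finally, $\Phi_a$ is odd and the type I function $I^*$ is even. The clipped closed-loop vector field is thus even, periodic, and Lipschitz in $\Theta$. If it led from $0$ to $\Theta_T$, uniqueness of solutions would give $\Theta(t)=\Theta_T-\Theta(1-t)$. Its stimulus would then be symmetric and feasible, a contradiction.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}
For the three models considered, the single-neuron feedback law belongs to a family of exact laws for ensembles of any size. With unrestricted amplitude, each feasible simultaneous spike has one optimal stimulus. It is found from $N$ equations in one-dimensional integrals, with one more equation when the charge is prescribed. Identity \eqref{eq:excess} measures exactly how much power any other stimulus wastes, and so provides a benchmark for numerical ensemble controls.

Several cases are not solved here. We have not determined the minimizers under an active amplitude bound for $N\ge2$, where uniqueness can fail. Theorem \ref{thm:main} does not cover general terminal phases that violate \eqref{eq:sep}, and our method uses the stated PRCs and gains. Other PRCs, distinct terminal times for different neurons, and coupling between the neurons remain open.

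\begin{thebibliography}{99}
\bibitem{Brown} E. Brown, J. Moehlis, and P. Holmes, On the phase reduction and response dynamics of neural oscillator populations, Neural Comput. \textbf{16}, 673 (2004).
\bibitem{Moehlis} J. Moehlis, E. Shea-Brown, and H. Rabitz, Optimal inputs for phase models of spiking neurons, J. Comput. Nonlinear Dyn. \textbf{1}, 358 (2006).
\bibitem{DL} I. Dasanayake and J.-S. Li, Optimal design of minimum-power stimuli for spiking neurons, arXiv:1011.3842.
\bibitem{Danzl} P. Danzl, A. Nabi, and J. Moehlis, Charge-balanced spike timing control for phase models of spiking neurons, Discrete Contin. Dyn. Syst. \textbf{28}, 1413 (2010).
\bibitem{DLcb} I. Dasanayake and J.-S. Li, Charge-balanced minimum-power controls for spiking neuron oscillators, arXiv:1109.3798.
\bibitem{LDR} J.-S. Li, I. Dasanayake, and J. Ruths, Control and synchronization of neuron ensembles, arXiv:1111.6306.
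\bibitem{Zlotnik} A. Zlotnik and J.-S. Li, Optimal entrainment of neural oscillator ensembles, arXiv:1202.5080.
\bibitem{IV} Y. Sh. Ilyasov and N. F. Valeev, On an optimal potential of Schr\"odinger operator with prescribed $m$ eigenvalues, arXiv:1908.07876.
\bibitem{He} Y. He, Y. Xia, and M. Zhang, A dynamical system framework yielding quantitative inverse spectral results for Sturm--Liouville operators, arXiv:2603.19824.
\bibitem{Valeev} N. Valeev, Optimization inverse spectral problems for Sturm--Liouville operators with potentials in $L^p(0,1)$, arXiv:2610.40231.
\bibitem{Garnier} R. Garnier, Sur une classe de syst\`emes diff\'erentiels ab\'eliens d\'eduits de la th\'eorie des \'equations lin\'eaires, Rend. Circ. Mat. Palermo \textbf{43}, 155 (1919).
\bibitem{Tian} Y. Tian and M. Zhang, On the meromorphic integrability of the critical systems for optimal sums of eigenvalues, arXiv:2309.05568.
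\bibitem{DMN} B. A. Dubrovin, V. B. Matveev, and S. P. Novikov, Non-linear equations of Korteweg--de Vries type, finite-zone linear operators, and Abelian varieties, Russian Math. Surveys \textbf{31}(1), 59 (1976).
\bibitem{Mumford} D. Mumford, \emph{Tata Lectures on Theta II} (Birkh\"auser, Boston, 1984).
\bibitem{Miura} R. M. Miura, Korteweg--de Vries equation and generalizations. I, J. Math. Phys. \textbf{9}, 1202 (1968).
\bibitem{Lax} P. D. Lax, Periodic solutions of the KdV equation, Comm. Pure Appl. Math. \textbf{28}, 141 (1975).
\bibitem{Paul} P. Paul and B. Sutherland, Bandgap extremization: some exact results, arXiv:math-ph/0112047.
\bibitem{GL} I. M. Gel'fand and B. M. Levitan, On the determination of a differential equation from its spectral function, Amer. Math. Soc. Transl. (2) \textbf{1}, 253 (1955).
\bibitem{PT} J. P\"oschel and E. Trubowitz, \emph{Inverse Spectral Theory} (Academic Press, Boston, 1987).
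\end{thebibliography}
\end{document}
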